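# Stable Matching Markets With Arbitrary Complementary Preferences and Quotas Independent of Market Size

Claude

*Autonomous unpublished manuscript*

## Abstract

We study many-to-one matching markets in which each firm has an arbitrary ranking of teams of at most $k$ workers. Complementarities can leave such a market with no stable matching. We prove that one always exists if firms may keep idle workers up to a quota that depends only on $k$. Every worker holds at most one job, and no firm can improve by recruiting any group of willing workers. We also determine the smallest such quota up to a polynomial factor: it lies between $\frac14\binom{2k}{k}$ and $O\big(k^7\binom{2k}{k}\big)$. The exponential is needed only in enormous markets. A quota of $O(k^8\log^3K)$ suffices for $K$ workers, and an average headcount of $O(k^2)$ always suffices, which is optimal up to logarithmic factors. When team values are unknown and linear in known features, these results yield a bandit algorithm with $\widetilde O(\sqrt T)$ cumulative instability per firm, with no substitutability or gap assumption.

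## 1. Introduction

Since Gale and Shapley (1962), the design of two-sided markets has relied on the existence of stable matchings. In many-to-one markets, existence is guaranteed when firms regard workers as substitutes (Kelso and Crawford, 1982; Hatfield and Milgrom, 2005). Many employers do not. A surgeon is of little use without an anesthetist, and two strong athletes may play badly together. With such *complementary* preferences, two firms and two workers are enough to destroy stability.

Li, Cheng and Dai (2024) ask how a platform can learn stable matchings when firms have quotas and complementary preferences. Their stability analysis assumes that the complementarity can be marginalized, meaning that preferences are responsive. They note that stable matchings may fail to exist otherwise. Their model has a feature that we take as our starting point: a firm's total quota may exceed the number of positions it must fill.

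We show that this spare capacity can replace every assumption on how teams are ranked. A firm hires a *roster*, fields the best *team* of at most $k$ workers in it, and leaves the others on a *bench* at no cost. With unlimited rosters stability is trivial, since every worker can join her favorite firm. The question is whether rosters can stay bounded as the market grows.

Our first and main result is that they can, and it identifies the quota required. Let $Q^*(k)$ be the least quota that guarantees a stable matching for all preferences and all numbers of firms and workers. Then
$$\binom{2k-2}{k-1}\;\le\;Q^*(k)\;\le\;C\,k^7\binom{2k}{k},\qquad\text{so}\qquad Q^*(k)=4^{\,k+O(\log k)}.$$
To our knowledge, it was not known that $Q^*(k)$ is finite, even for $k=2$. Near-feasibility theorems that cover arbitrary teams also change the workers' capacities, so a worker may receive several jobs or be removed from the market.

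Second, we show when polynomial quotas suffice. With $K$ workers, the required quota is polynomially equivalent to $k+\min\{4^k,\log K\}$. The required *average* roster size is $\widetilde\Theta(k^2)$, where the lower bound comes from the Alon–Saks–Seymour problem in graph theory.

Third, we apply the existence theorem to learning. With one noisy score per firm per round, optimism gives sublinear instability once the quota reaches $Q^*(k)$. Below that quota, there are markets in which every algorithm has linear instability.

Section 2 sets up the model and Section 3 explains the obstacles. Section 4 describes the construction and Section 5 states the theorems. Section 6 compares them with earlier work. Complete proofs are in the supplement.

## 2. Problem

**Notations.** We write $[n]=\{1,\dots,n\}$. The letters $c$ and $C$, and the constants in $O(\cdot)$, are absolute.

### 2.1 Environment

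**(I) Participants.** There is a set $\mathcal N$ of $N$ firms and a set $\mathcal K$ of $K$ workers. We use $i,l,g,v$ for firms and $a$ for workers.

**(II) Quota.** A firm may employ at most $Q$ workers, and it fields at most $k$ of them.

**(III) Two-sided Complementary Preferences.**

*a. Workers.* Worker $a$ has a known strict ranking $\succ_a$ of the firms, with unemployment last.

*b. Firms.* Firm $i$ has a family $\mathcal S_i$ of admissible teams, each of size at most $k$, which includes the empty team. It has an arbitrary strict ranking of $\mathcal S_i$. Minimum quotas for worker types can be built into $\mathcal S_i$. Let $C_i(A)$ be the best admissible team contained in $A\subseteq\mathcal K$. The firm values a roster $A$ as it values $C_i(A)$. Clearly
$$C_i(A)\subseteq B\subseteq A\quad\Longrightarrow\quad C_i(B)=C_i(A).\tag{1}$$

Ties can be broken arbitrarily. If a worker finds a firm unacceptable, we rank that firm below her acceptable ones, delete its teams containing her, and release her from its bench at the end. This makes no new team available.

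### 2.2 Policy

**(IV) Matching Policy.** A matching $u$ gives each worker at most one employer $u(a)$. The roster of firm $i$ is $u(i)$. The workers *available* to $i$ are
$$D_i(u)=\{a: i\succeq_a u(a)\}.$$

**(V) Stable Matching.**

**Definition 1 (Blocking).** Firm $i$ blocks $u$ if it strictly prefers some subset of $D_i(u)$ to its roster. Equivalently, $C_i(D_i(u))\not\subseteq u(i)$.

**Definition 2 (Stability).** A matching is stable if no firm blocks it.

**Definition 3 (Critical quota).** $Q^*(k,K)$ is the least $Q$ such that every market with team size at most $k$ and at most $K$ workers has a stable matching with all rosters of size at most $Q$. Put $Q^*(k)=\sup_K Q^*(k,K)$.

As usual when there are indifferences, a blocking firm must strictly gain. In particular, a firm does not block merely to dismiss an idle worker.

**(VI) Matching Score.** In the learning problem, teams are ranked by unknown scores $\mu_i(S)=\langle\theta_i,\phi_i(S)\rangle$. The features $\phi_i(S)\in\mathbb R^d$ are known, $\phi_i(\emptyset)=0$, and $\|\theta_i\|,\|\phi_i(S)\|\le1$. Features may encode interactions of any order. In round $t\le T$ the platform chooses a matching $u_t$ and admissible teams $S_{i,t}\subseteq u_t(i)$. It observes each $\mu_i(S_{i,t})$ with conditionally $1$-sub-Gaussian noise.

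**(VII) Regret.** The *blocking gain* of firm $i$ in round $t$, and its cumulative instability, are
$$\gamma_{i,t}=\max_{S\in\mathcal S_i,\;S\subseteq D_i(u_t)}\mu_i(S)-\mu_i(S_{i,t})\;\ge0,\qquad R_i(T)=\sum_{t=1}^T\gamma_{i,t}.$$

## 3. Challenges and Solutions

**Challenge 1: How can rosters stay small when one departure changes a whole team?** A firm that loses one worker may recruit $k$ new ones, and so displace $k$ other firms. If offers are withdrawn, this process can cycle. If they are never withdrawn, rosters can grow without bound.

We instead give each firm a random *access set* of workers. A worker is closed to a firm once the expected demand for her from firms she prefers passes a small threshold. A fixed point makes access and demand consistent. Closed workers can then be placed on the benches of the firms that created the demand.

**Challenge 2: How can every firm be satisfied at once?** Access sets make a conflict unlikely for each firm, but conflicts cannot all be avoided. Each of one firm's many possible teams may take workers from a different victim.

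We therefore count in a firm's demand every team it might use after losing up to $k$ workers. There are at most $\binom{2k}{k}$ such teams. The local lemma then lets us choose teams so that no firm has to respond to two rivals. Our lower bound shows that a cost of nearly this size is unavoidable.

## 4. Algorithms

### 4.1 Algorithm Description

*Optimistic Bench Matching* (OBM) repeats four steps in each round.

**Step 1: Estimation.** Let $V_{i,t}=I+\sum_{s<t}\phi_i(S_{i,s})\phi_i(S_{i,s})^\top$, and let $\widehat\theta_{i,t}$ be the corresponding ridge estimate.

**Step 2: Ranking.** Rank the teams of firm $i$ by
$$\langle\widehat\theta_{i,t},\phi_i(S)\rangle+\beta\|\phi_i(S)\|_{V_{i,t}^{-1}},\qquad \beta=1+\sqrt{2\log(1/\eta)+d\log(1+T/d)},$$
where $\eta\in(0,1)$ is a confidence parameter.

**Step 3: Bench Matching.** Choose a matching $u_t$ within the quota that is stable for these rankings. Our existence proof builds one in three stages.

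- *a) Access.* Draw access sets at a fixed point of expected demand.
- *b) Teams.* Choose disjoint teams in an order in which each firm responds to at most one earlier team.
- *c) Benches.* Place each remaining closed worker at a firm she prefers to every firm she is closed to.

**Step 4: Feedback.** Each firm fields its top-ranked team in $u_t(i)$, and the platform observes the score.

The matching in Step 3 can be found by finite search. We do not claim a polynomial running time.

### 4.2 Why Benches Are Needed

Suppose firm 1 wants only $\{a,a'\}$, and firm 2 ranks $\{a\}$ above $\{a'\}$ above $\emptyset$. Worker $a$ prefers firm 1 and worker $a'$ prefers firm 2. Without idle workers, nothing is stable:

- If firm 1 has both workers, firm 2 takes $a'$.
- If firm 2 has $a'$, it switches to $a$.
- If firm 2 has $a$, or nobody is employed, firm 1 takes both.

Putting $a$ on the bench of firm 1 and giving $a'$ to firm 2 is stable.

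## 5. Properties of Bench Matching: Stability and Regret

Section 5.1 determines the critical quota. Section 5.2 gives polynomial bounds, and Section 5.3 treats learning.

### 5.1 Stability

**Theorem 5.1.** *Every market with teams of size at most $k$ has a stable matching in which every roster has at most $Ck^7\binom{2k}{k}$ workers.*

*Proof.* See Appendix B. ∎

**Theorem 5.2.** *For every $1\le m\le\binom{2k-2}{k-1}$, there is a market with teams of size at most $k$ and fewer than $2m^{m+1}$ workers in which every stable matching has a roster of size at least $m$.*

*Proof.* See Appendix C. ∎

*Remark.* Theorem 5.1 also applies to arbitrary monotone preferences over sets of any size, by taking all sets of size at most $k$ as teams. It gives a matching with rosters of size $4^{k+O(\log k)}$ that no firm can block with $k$ or fewer workers. By Theorem 5.2, this amount of capacity augmentation is necessary.

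Minimum type quotas are met when workers are plentiful. Suppose each type has at least $NQ$ workers, $Q\ge k$, and a firm's type quotas sum to at most $k$. Suppose also that every set of at most $k$ workers meeting them is admissible and preferred to the empty team. Such a team is then always available, so the firm does not field the empty team in a stable matching.

### 5.2 Polynomial Quotas

**Theorem 5.3.** *For $K\ge2$, we have $Q^*(k,K)=O(k^8\log^3K)$.*

*Proof.* See Appendix D. ∎

*Remark.* For $K\ge k\ge2$, trivially $Q^*(k,K)\ge k$. For large $K$, Theorem 5.2 gives $Q^*(k,K)\ge c\min\{\binom{2k}{k},\log K/\log\log K\}$. Hence, up to constant factors, $Q^*(k,K)$ lies between two fixed powers of $k+\min\{4^k,\log K\}$.

**Theorem 5.4.** *Consider markets with teams of size at most $k$.*

*(a) Every market has a stable matching that employs at most $(8k^2+k)N$ workers.*

*(b) For every market and $\varepsilon\in(0,1)$, there is a lottery over matchings with rosters of size at most $k+\lceil2k^2/\varepsilon\rceil$ under which each firm blocks with probability at most $\varepsilon$.*

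*(c) For all large $k$ and all even $N$, there is a market in which every stable matching employs at least $cNk^2/\log^2k$ workers.*

*Proof.* See Appendix E. Part (c) uses a construction of Balodis et al. (2021). ∎

### 5.3 Regret Upper Bound

**Theorem 5.5.** *Let $Q\ge Q^*(k,K)$ and $L=8\beta^2d\log(1+T/d)$. Under OBM, each firm $i$ satisfies the following with probability at least $1-\eta$:*
$$R_i(T)\le\sqrt{LT},\qquad \#\{t:\gamma_{i,t}\ge\Delta\}\le L/\Delta^2\quad\text{for all }\Delta>0.$$
*If $Q<Q^*(k,K)$, there is a market, with a suitable feature dimension, in which $\sum_iR_i(T)$ grows linearly in $T$ under every policy.*

*Proof.* See Appendix F. ∎

*Remark.* The bound is $\widetilde O(d\sqrt T)$ and does not depend on the number of firms. Its statistical part is standard. The new ingredient is that Step 3 is feasible whatever complementarities the optimistic rankings contain.

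## 6. Related Works

**Matching with Unknown Preferences.** Liu et al. (2020) initiated the regret analysis of matching markets. Many-to-one guarantees assume responsive or substitutable preferences (Wang et al., 2022; Kong and Li, 2024; Li et al., 2024). Our learning argument follows the optimism principle that Jagadeesan et al. (2021) use to bound instability.

**Stability with Complementarities.** In the standard model, a form of substitutability is necessary to guarantee existence (Hatfield and Kojima, 2008). Azevedo and Hatfield (2018) and Che et al. (2019) recover existence with a continuum of workers. Karmokar and Mishra (2026) replace stable outcomes by von Neumann–Morgenstern stable sets. Our markets are finite, and we obtain a single matching.

**Near-feasible and Approximate Stability.** Nguyen and Vohra (2018) restore stability with couples by changing each hospital's capacity by at most two. The closest result for arbitrary teams is due to Csáji (2025): hypergraph matching with edges of size at most $\ell$ has a stable solution after each capacity is changed by at most $\ell-1$. In our setting, that theorem also changes the unit capacity of each worker, which we keep fixed.

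Kawase and Iwasaki (2017, 2019) relax budgets or require a multiplicative gain for blocking. Song et al. (2026) treat schools that aggregate several rankings of individuals. Comparing a larger allocation with smaller deviations is the form of approximation used for committees by Jiang et al. (2020).

**Combinatorial Tools.** Rounding a fractional equilibrium follows the outline of Nguyen and Vohra (2018). Closing heavily demanded workers resembles the heavy-query technique of Barak and Mahmoody (2009). We use the skew form of Bollobás's set-pairs theorem (Frankl, 1982). We also use the local lemma of Erdős and Lovász (1975), in an inductive form close to that of Wanless and Wood (2022). The hypergraphs behind Theorem 5.4(c) were built by Balodis et al. (2021) for the Alon–Saks–Seymour problem, for which Pabbaraju (2026) has since given optimal bounds.

## 7. Conclusion and Future Work

Spare capacity of $4^{k+O(\log k)}$ per firm is necessary and sufficient to guarantee stability under arbitrary complementarities among $k$ workers, in markets of any size. The same threshold decides whether sublinear instability can be guaranteed when team values are learned.

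Three questions remain. Our construction uses Brouwer's theorem, and we do not know whether bounded rosters can be found in polynomial time for fixed $k$. Our constants are large, and the exact value of $Q^*(2)$ is open. Finally, the model makes idle workers free, and it would be useful to know the smallest subsidy that sustains stability when they are costly.

---

# Supplement

Appendix A contains three lemmas shared by the upper bounds. Appendices B to F prove Theorems 5.1 to 5.5 in order.

## A. Three Lemmas

### A.1 Access Sets

Fix $\delta\in(0,1]$ and $h\ge1$. Let $\mathcal X$ be the set of nonnegative arrays $x=(x_{ia})$ with $\sum_ax_{ia}\le h$ for each firm $i$. For $x\in\mathcal X$, put
$$z_{ia}=\sum_{l\succ_ai}x_{la}.$$
Let $\rho_{ia}\in\{0,\dots,N-1\}$ be the number of firms that $a$ ranks below $i$. For a *seed* $\xi\in[0,1]$, the access set of firm $i$ is
$$A_i=A_i(x,\xi)=\Big\{a:\ z_{ia}<\frac\delta2\Big(1+\frac{\rho_{ia}+\xi}{N}\Big)\Big\}.$$
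The thresholds lie in $[\delta/2,\delta]$. Moving up a worker's list cannot increase $z$ or decrease the threshold, even when firms use different seeds. Hence, for all seeds:

- **(P1)** If $a\in A_i$ then $z_{ia}<\delta$. If $a\notin A_i$ then $z_{ia}\ge\delta/2$.
- **(P2)** If $a\in A_i$ and $l\succ_ai$, then $a\in A_l$.

A *demand rule* assigns integers $n_{ia}(x,\xi)\ge0$ that vanish for $a\notin A_i$ and satisfy $\sum_an_{ia}\le h$. We require that for each $x$, and all but finitely many $\xi$, these integers are constant in a neighborhood of $x$. This holds whenever they depend only on $A_i$. Seeds are always drawn independently and uniformly.

**Lemma A.1.** *For every demand rule there is $x\in\mathcal X$ with $x_{ia}=\mathbb E\,n_{ia}(x,\xi)$ for all $i,a$. At this point, $\sum_i\mathbb P(n_{ia}>0)\le2$ for every worker $a$.*

*Proof.* By dominated convergence, $x\mapsto\mathbb E\,n(x,\xi)$ is a continuous map of the compact convex set $\mathcal X$ to itself. Brouwer's theorem gives a fixed point. For the second claim, consider the lowest firm $i$ on the list of $a$ with $x_{ia}>0$, if there is one. It contributes at most $1$. By (P1), the firms above it contribute at most $z_{ia}<\delta$. ∎

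### A.2 Filling the Benches

**Lemma A.2.** *Fix $x\in\mathcal X$, a seed for each firm, and disjoint sets $G_i\subseteq A_i$. There is a matching $u$ such that, for all $i$,*
$$G_i\subseteq u(i),\qquad |u(i)|\le|G_i|+\lceil2h/\delta\rceil,\qquad D_i(u)\subseteq A_i.$$

*Proof.* Assign $G_i$ to $i$. For each worker $a$ missing from some access set, let $i(a)$ be her favorite firm whose access set omits her. It suffices to employ her at a firm she prefers to $i(a)$. If $a\in G_l$, this already holds by (P2).

Assign each other such worker fractionally, giving firm $l\succ_ai(a)$ the share $x_{la}/z_{i(a),a}$. Her shares sum to one. By (P1), each share is at most $2x_{la}/\delta$, so each firm receives at most $2h/\delta$ in total. Integrality of bipartite flows gives an integral assignment on the same edges with loads at most $\lceil2h/\delta\rceil$. ∎

### A.3 A Local Lemma

Suppose each firm has an independent random variable. Consider finitely many *bad events* $B$, each determined by the variables of a nonempty set $V(B)$ of firms. The *weight at $v$* is
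$$\sum_{B:\,v\in V(B)}2^{|V(B)|-1}\,\mathbb P(B).$$

**Lemma A.3.** *If the weight at every firm is at most $1/2$, then with positive probability no bad event occurs.*

*Proof.* For $W\subseteq\mathcal N$, let $p(W)$ be the probability that no bad event with $V(B)\subseteq W$ occurs. We show by induction on $|W|$ that $p(W)\ge p(W\setminus v)/2$ for all $v\in W$. By a union bound and independence,
$$p(W\setminus v)-p(W)\le\sum_{B:\,v\in V(B)\subseteq W}\mathbb P(B)\,p(W\setminus V(B)).$$
The induction hypothesis gives $p(W\setminus V(B))\le2^{|V(B)|-1}p(W\setminus v)$, which proves the claim. Thus $p(\mathcal N)\ge2^{-N}$. ∎

## B. Proof of Theorem 5.1

Set
$$b=\binom{2k}{k},\qquad h=kb,\qquad m=200k,\qquad r=4m+1,\qquad\delta=\frac1{64r^4k^2}.$$

### B.1 Fallback Teams

For $A\subseteq\mathcal K$, let $\mathcal F_i(A)=\{C_i(A\setminus Y):|Y|\le k\}$.

**Lemma B.1.** $|\mathcal F_i(A)|\le b$.

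*Proof.* The skew set-pairs theorem (Frankl, 1982) states the following. If $S_1,\dots,S_n,Y_1,\dots,Y_n$ are sets of size at most $k$, with $S_t\cap Y_t=\emptyset$ for all $t$ and $S_s\cap Y_t\ne\emptyset$ for $s<t$, then $n\le\binom{2k}{k}$.

List $\mathcal F_i(A)$ from best to worst as $S_t=C_i(A\setminus Y_t)$. For $s<t$, the better team $S_s\subseteq A$ was not chosen from $A\setminus Y_t$, so it meets $Y_t$. The theorem applies. ∎

Let $n_{ia}$ be the number of teams in $\mathcal F_i(A_i)$ that contain $a$. By Lemma B.1 this is a demand rule. Fix $x$ as in Lemma A.1. Each firm makes $r$ independent *draws* $A_i^1,\dots,A_i^r$ of its access set. Together they form its random variable.

A *candidate* is a team in some $\mathcal F_l(A_l^j)$, tagged with its owner $l$. For a candidate $U$ owned by $l\ne i$, define the responses of firm $i$ by
$$S_i^j(U)=C_i\big(A_i^j\setminus\{a\in U:l\succ_ai\}\big),\qquad S_i^j(\bot)=C_i(A_i^j).$$
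These are candidates of $i$. Put
$$P_i=\bigcup_jS_i^j(\bot),\qquad E_i(U)=P_i\cup\bigcup_jS_i^j(U).$$
Then $|P_i|\le rk$ and $|E_i(U)|\le2rk$. We use three relations.

- A candidate $U$ of $l$ *hits* a set $X$ belonging to firm $i$ if some $a\in U\cap X$ has $l\succ_ai$.
- There is an *arc* $l\to i$ if some candidate of $l$ hits $P_i$.
- Candidates $U,U'$ of distinct firms *clash at* a third firm $i$ if $U$ hits $E_i(U')$ and $U'$ hits $E_i(U)$.

Property (P1) and Lemma A.1 give two counting facts.

- **(F1)** Fix a set $X$ contained in a union of access sets of $i$. A given draw of another firm has a candidate hitting $X$ with probability at most $\delta|X|$. The expected number of candidates hitting $X$, over all other firms and draws, is at most $r\delta|X|$.
- **(F2)** For any fixed set $X$, the expected number of firms with a candidate meeting $X$ is at most $2r|X|$.

By independence, both bounds hold for the unrevealed draws after other draws have been revealed.

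### B.2 Excluding Cycles and Jams

A *jam of length $t$* at firm $l$ consists of the following data.

1. A trigger $U_0$. It is either $\bot$, or a candidate of another firm together with an index $j_0$ such that $U_0$ hits $S_l^{j_0}(\bot)$.
2. Triples $(j_s,i_s,U_s)$ for $s\in[t]$, such that $S_l^{j_s}(U_0)$ and the candidate $U_s$ clash at $i_s$.

We require three further conditions. The listed indices are distinct. Any two of $U_0,\dots,U_t$ with the same owner are equal. No firm among $i_1,\dots,i_t$ owns any of $U_1,\dots,U_t$.

Whether given data form a jam depends only on the listed draws of $l$ and the draws of the other named firms. Deleting or reordering triples preserves a jam.

**Lemma B.2.** *There are draws for which the arcs form no directed cycle and there is no jam of length $m$.*

*Proof.* We apply Lemma A.3 with one bad event for each possible cycle, and one for each possible jam of length $m$ up to the order of its triples. Fix a firm $v$.

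*Cycles.* Follow arcs backwards from $v$. By (F1), each step has at most $r^2k\delta$ expected continuations to unrevealed firms. So cycles have weight at most
$$\sum_{n\ge2}(2r^2k\delta)^{n-1}\le\tfrac14.$$

*Starting a jam.* A jam that names $v$ can be ordered so that its initial jam of length one names $v$. The firms of that initial jam form a walk: the owner of $U_0$ if there is one, then $l$, then $i_1$, then the owner of $U_1$. Consecutive firms on this walk have intersecting candidates.

A firm has at most $rb$ candidates, covering at most $rkb$ workers. Put $\Lambda=3r^2kb$, and reveal the walk outwards from $v$. Each next firm is either one of at most three revealed firms or, by (F2), one of at most $2r^2kb$ others in expectation. This gives at most $\Lambda$ choices per step.

There are at most four positions for $v$, two kinds of trigger, and $r^2(rb)^2\le\Lambda^2$ choices of indices and candidates. Hence the expected number of jams of length one that name $v$ is at most $8\Lambda^5$.

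*Extending a jam.* Fix a jam of length $t<m$, and condition on the draws on which it depends. It lists at most $m$ candidates and names at most $2m$ firms besides $l$. We count extensions $(j,i,U)$. There are at most $r$ choices of $j$, and draw $j$ of firm $l$ is unrevealed. Write $S=S_l^j(U_0)$.

*Case 1: $U$ is already listed.* There are at most $m$ choices of $U$. Since $U$ hits $E_i(S)$, firm $i$ has a candidate meeting $U$. By (F2), there are at most $2m+2rk\le3rk$ expected choices of $i$, named or not. Reveal the draws of $i$, which determine $E_i(U)$. By (F1), $S$ hits this set with probability at most $2rk\delta$. This case contributes at most $6mr^2k^2\delta$.

*Case 2: $U$ is not listed.* By the conditions on a jam, its owner is unnamed and differs from $i$. Reveal draw $j$ of $l$, which determines $S$. Firm $i$ has a candidate meeting $S$, so again there are at most $3rk$ expected choices of $i$. Reveal its draws. By (F1), the expected number of candidates of unrevealed firms that hit $E_i(S)$ is at most $2r^2k\delta$. This case contributes at most $6r^3k^2\delta$.

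Since $m\le r/4$, the expected number of extensions is at most $8r^4k^2\delta=1/8$.

*Total weight.* A jam of length $m$ names at most $2m+2$ firms. The weight of jams at $v$ is therefore at most
$$2^{2m+1}\cdot8\Lambda^5\cdot8^{-(m-1)}=2^{7-m}\Lambda^5.$$
We have $\Lambda\le3(801k)^2k4^k\le2^{26k}$, so this is at most $2^{7-70k}<1/4$. Lemma A.3 applies. ∎

### B.3 Choosing the Teams

Fix draws as in Lemma B.2. Order the firms so that every arc points forward. In this order we choose one candidate for each firm, so that no two chosen candidates clash.

Consider the turn of firm $l$. At most one chosen team hits $P_l$, since two such teams would clash at $l$. Let $U_0$ be that team, or $\bot$ if there is none. We claim that some $S_l^j(U_0)$ clashes with no chosen team.

Suppose not. If $U_0\ne\bot$, fix $j_0$ such that $U_0$ hits $S_l^{j_0}(\bot)$. Each of at least $r-1=4m$ remaining indices $j$ gives a chosen team $U_j$ that clashes with $S_l^j(U_0)$ at some firm $i_j$.

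Color the firms red or blue uniformly at random. Keep $j$ if $i_j$ is red and the owner of $U_j$ is blue. Each index is kept with probability $1/4$, so some coloring keeps at least $m$ indices. Each firm has at most one chosen team, so $m$ of the kept triples form a jam. This contradiction proves the claim.

Firm $l$ takes such a team $S_l=S_l^j(U_0)$, and we set $A_l=A_l^j$.

*The chosen teams are disjoint.* Otherwise some chosen team $U$ hits another chosen team $S_l$. Let $U_0$ be the trigger used by $l$.

- If $U_0=\bot$, then $U$ hits $P_l$. Its owner has an arc to $l$, so it chose earlier. This contradicts $U_0=\bot$.
- If $U_0\ne\bot$, then $U\ne U_0$ by the definition of a response. Now $U$ hits $E_l(U_0)$, and $U_0$ hits $P_l\subseteq E_l(U)$. So two chosen teams clash, which is impossible.

*Stability.* Apply Lemma A.2 with $G_l=S_l$. It gives $S_l\subseteq D_l(u)\subseteq A_l$. Workers of $U_0$ who prefer its owner to $l$ are employed by that owner, so they are not in $D_l(u)$. By (1), $C_l(D_l(u))=S_l\subseteq u(l)$.

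Thus $u$ is stable. Each roster has size at most
$$k+2kb/\delta=k+128r^4k^3b=O(k^7b).\qquad∎$$

## C. Proof of Theorem 5.2

### C.1 A Search Tree

There is a full binary tree with $\binom{p+q}{p}$ leaves in which each root-to-leaf path turns left at most $p$ times and right at most $q$ times. For $p=0$ or $q=0$, take a single leaf. Otherwise join the trees for $(p-1,q)$ and $(p,q-1)$ as left and right subtrees.

Take $p=q=k-1$, and delete pairs of sibling leaves until $m$ leaves remain. Number them $1,\dots,m$ from left to right. For an internal node $e$, let $\lambda(e)$ be the first leaf of its right subtree. Let $X_s$ and $Y_s$ be the sets of nodes at which the path to leaf $s$ turns left and right, respectively. Both have size at most $k-1$, and
$$\lambda(e)>s\ \ (e\in X_s),\qquad\lambda(e)\le s\ \ (e\in Y_s),\qquad X_t\cap Y_s\ne\emptyset\ \ (t<s).\tag{2}$$
The last property is witnessed by the lowest common ancestor of $t$ and $s$.

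### C.2 The Market

The firms are the vertices of a second tree, the complete $m$-ary tree of height $m$. For a leaf firm $g$, let $g_s$ be its ancestor at height $s\in[m]$. Each leaf firm $g$ has its own group of $2m-1$ workers.

- For $s\in[m]$, worker $a_{g,s}$ ranks $g\succ g_s$ first.
- For each internal node $e$ of the search tree, worker $w_{g,e}$ ranks $g_m\succ g_{m-1}\succ\dots\succ g_{\lambda(e)}\succ g$ first.

All other firms follow in any order. There are $m^m(2m-1)$ workers in total.

Leaf firm $g$ has the teams
$$L_{g,s}=\{a_{g,s}\}\cup\{w_{g,e}:e\in X_s\},\qquad\text{ranked }L_{g,1}\succ\dots\succ L_{g,m}\succ\emptyset.$$
A firm at height $s\ge1$ has one team for each leaf $g$ below it,
$$M_{g,s}=\{a_{g,s}\}\cup\{w_{g,e}:e\in Y_s\}.$$
It ranks these in any order above $\emptyset$. All teams have size at most $k$.

### C.3 A Large Roster Is Forced

Suppose $u$ is stable and all rosters have size at most $m-1$. Call a firm $v$ *clean* if no proper ancestor of $v$ employs a worker from the group of a leaf in the subtree of $v$. The root is clean. A clean internal firm has $m$ children and at most $m-1$ employees, so one of its children is clean. Hence there is a leaf $g^*$ whose ancestors are all clean.

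*Claim: a clean firm $v$ at height $s\ge1$ has $C_v(D_v(u))=\emptyset$.*

Otherwise stability gives $M_{g,s}\subseteq u(v)$ for some leaf $g$ below $v$. By (2), each $L_{g,t}$ with $t<s$ then contains an employee of $v$ who prefers $v$ to $g$. These teams are unavailable to $g$.

On the other hand, $L_{g,s}$ is available to $g$. Worker $a_{g,s}$ ranks $g$ first. For $e\in X_s$, worker $w_{g,e}$ ranks only proper ancestors of $v$ above $g$, and none of them employs her because $v$ is clean. So $C_g(D_g(u))=L_{g,s}$. This team contains $a_{g,s}\in u(v)$, so $g$ blocks. The claim follows.

Apply the claim to $v=g_s^*$. It shows that $M_{g^*,s}$ is unavailable to $v$. For $e\in Y_s$, worker $w_{g^*,e}$ ranks only proper ancestors of $v$ above $v$, so she is available. Therefore $a_{g^*,s}$ is unavailable, which means that $g^*$ employs her. This holds for every $s\in[m]$, so $|u(g^*)|\ge m$, a contradiction. ∎

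## D. Proof of Theorem 5.3

Here a firm prepares only $O(k\log K)$ fallback teams. When it uses one, we close a few more workers so that this team becomes its best available one. Put
$$R=\lceil\log_2K\rceil,\qquad h=k(k+1)(R+1),\qquad\delta=\frac1{100h^2},\qquad w_{ia}=z_{ia}+\frac1K.$$

### D.1 Plans

Given $x$ and the seed $\xi_i$, call $a\in A_i$ *private* to $i$ if $i$ is not her first choice and $z_{ia}+x_{ia}>(1+\xi_i)\delta$. By (P1), she is then outside the access set of every lower firm, for all seeds. So for fixed $x$, there is at most one firm to which she can ever be private.

For $0\le s\le R$, let $Z_i^s$ be the set of workers private to $i$ with $w_{ia}\ge2^{-s-\xi_i}$. These sets increase with $s$, and $Z_i^R$ contains all workers private to $i$. Starting from $B_{i,0}^s=\emptyset$, define for $0\le t\le k$
$$S_{i,t}^s=C_i(A_i\setminus B_{i,t}^s),\qquad B_{i,t+1}^s=B_{i,t}^s\cup(S_{i,t}^s\cap Z_i^s).$$
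For fixed $s$, the $k+1$ sets $S_{i,t}^s\cap Z_i^s$ are pairwise disjoint.

The *plan* of $i$ is $H_i=\bigcup_{s,t}S_{i,t}^s$, and $|H_i|\le h$. The indicators $n_{ia}=\mathbf 1\{a\in H_i\}$ form a demand rule, because each comparison above is tight for at most one seed. Fix $x$ as in Lemma A.1.

Each firm draws one seed. For every worker $a$ who does not rank it first, firm $i$ also independently draws a *sponsor* $g\succ_ai$, with probability
$$\frac{x_{ga}+\mathbf 1\{g\text{ is the first choice of }a\}/K}{w_{ia}}.$$
The seed and the sponsors form the random variable of $i$.

### D.2 Arcs and Charges

Draw an arc $l\to i$ if some $a\in H_l\cap H_i$ has $l\succ_ai$, and call such workers *contested*. The arc is *regular* if all its contested workers are private to $i$. Its *class* is then the least $s$ for which they all lie in $Z_i^s$. A regular arc of class $s$ *charges* $g$ if $g$ is the sponsor drawn by $i$ for some $a\in H_i\cap Z_i^s$.

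Given the variable of a firm, its expected in-degree is at most $h\delta$ by (P1). Its expected out-degree is at most $2h$ by Lemma A.1.

**Lemma D.1.** *The expected number of arcs charging a given firm $g$ is at most $4h^2$.*

*Proof.* Let $l\to i$ have class $s$, and let $a\in Z_i^s$. Some contested worker $a'$ has $w_{ia'}\le2w_{ia}$. For $s\ge1$, take $a'\notin Z_i^{s-1}$. For $s=0$, use $w_{ia'}\le\delta+1/K\le1$ and $w_{ia}\ge1/2$.

Fix $\xi_i$ and a worker $a\in H_i$ private to $i$. The expected number of firms that contest some $a'\in H_i$ with $w_{ia'}\le2w_{ia}$ is at most $2hw_{ia}$. Independently, the sponsor of $a$ is $g$ with probability at most $(x_{ga}+1/K)/w_{ia}$. Each worker can be private to only one firm. So the expected number of arcs charging $g$ is at most
$$2h\sum_a(x_{ga}+1/K)\le2h(h+1)\le4h^2.\qquad∎$$

Let $n=100h^2$. We bound the weight at a firm $v$ of four kinds of bad event.

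1. *An irregular arc.* A contested worker who is not private to the head $i$ has $z_{ia}+x_{ia}\le2\delta$. For a fixed worker, the firms satisfying this have total demand at most $2\delta$, as is seen by considering the lowest of them. So in expectation $v$ is the tail of at most $2h\delta$ such arcs and the head of at most $h\delta$. The weight is at most $6h\delta$.
2. *Two arcs with the same head.* The weight is at most $4\big((h\delta)^2+2h\cdot h\delta\big)\le12h^2\delta$.
3. *A directed cycle.* The weight is at most $\sum_{j\ge1}(2h\delta)^j\le4h\delta$.
4. *A set of $n+1$ vertex-disjoint arcs charging the same firm.* In expectation $v$ is an endpoint of at most $3h$ arcs, each charging at most $h$ firms. Events for vertex-disjoint arcs are independent. By Lemma D.1, the weight is at most
$$2^{2n+1}\cdot3h^2\cdot\frac{(4h^2)^n}{n!}\le6h^2\Big(\frac{16e}{100}\Big)^n<\frac14.$$

The first three weights sum to at most $22h^2\delta<1/4$. By Lemma A.3, we can fix an outcome with no bad event.

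### D.3 The Matching

The arcs now form a forest of regular arcs, with in-degree at most one. Choose teams from the roots downwards.

A root takes $S_i=C_i(A_i)$, with $B_i=\emptyset$. Suppose instead that $i$ has parent $l$ through an arc of class $s$. The team $S_l$ has at most $k$ workers, so it misses $S_{i,t}^s\cap Z_i^s$ for some $t\le k$. Put $S_i=S_{i,t}^s$ and $B_i=B_{i,t}^s$. In both cases, $S_i=C_i(A_i\setminus B_i)$ and $|B_i|\le k^2$.

The teams are disjoint. Indeed, if $a\in S_l\cap S_i$ and $l\succ_ai$, then $l$ is the parent of $i$ and $a\in Z_i^s$. This contradicts the choice of $t$.

The sets $B_i$ are disjoint because they consist of private workers. If $a\in B_i$ belongs to a team, she prefers its owner to $i$, since she is outside $S_i$ and outside all lower access sets. If she belongs to no team, give her to the sponsor that $i$ drew for her. By (P2), she is in the sponsor's access set.

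Let $G_i$ consist of $S_i$ and the workers given to $i$ in this way, and apply Lemma A.2. Then $S_i\subseteq D_i(u)\subseteq A_i\setminus B_i$, so $u$ is stable by (1).

It remains to bound the rosters. Each firm $l$ has out-degree at most $h$, because each outgoing arc uses a worker of $H_l$ who is private to its head. A maximal vertex-disjoint set of arcs charging $g$ has at most $n$ arcs. So at most $2n(h+1)$ arcs charge $g$, and each gives it at most $k^2$ workers. Every roster has size at most
$$k+2n(h+1)k^2+200h^3=O(k^2h^3)=O(k^8\log^3K).\qquad∎$$

## E. Proof of Theorem 5.4

In parts (a) and (b), take $h=k$, $S_i=C_i(A_i)$ and $n_{ia}=\mathbf 1\{a\in S_i\}$.

**(a)** Let $\delta=1/(4k)$. Redefine $z_{ia}$ to be $0$ if $i$ is the first choice of $a$, and $\sum_{l\succeq_ai}x_{la}$ otherwise. This is continuous in $x$ and nondecreasing down each worker's list. So (P1), (P2) and the existence of a fixed point still hold.

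At the fixed point, a worker with positive demand from two firms has total demand less than $\delta$. To see this, apply (P1) to the lowest firm that demands her. Hence, for each $i$,
$$\sum_{l\ne i}\mathbb P(S_i\cap S_l\ne\emptyset)\le\sum_ax_{ia}\sum_{l\ne i}x_{la}\le k\delta=\tfrac14.$$
By Lemma A.3, there are seeds for which the teams are disjoint. Assign $S_i$ to $i$. Send every other worker who is missing from some access set to her first choice.

A worker always lies in the access set of her first choice. Together with (P2), this gives $D_i(u)\subseteq A_i$, so $u$ is stable by (1). Each extra worker has total demand at least $\delta/2$, and all demands sum to at most $kN$. So there are at most $2kN/\delta=8k^2N$ extra workers.

**(b)** Use the original $z$, with $\delta=\varepsilon/k$, and draw seeds at a fixed point. Let $G_i$ consist of the workers of $S_i$ who lie in no $S_l$ with $l\succ_ai$. These sets are disjoint. Lemma A.2 gives a matching with rosters of size at most $k+\lceil2k^2/\varepsilon\rceil$. If $G_i=S_i$, then firm $i$ does not block, by (1). By (P1) and independence, $\mathbb P(G_i\ne S_i)\le k\delta=\varepsilon$.

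**(c)** Balodis et al. (2021, Sections 3 and 5.3) prove the following. For every large prime power $n$, there is a hypergraph with pairwise intersecting edges of size $O(n\log n)$, and a two-coloring of its vertices, such that every monochromatic set meeting all edges has size $\Omega(n^2)$. Choose $n=\Theta(k/\log k)$ so that the edges have size at most $k$.

Let the vertices be workers. There are two firms, one for each color, and each worker prefers the firm of her color. Both firms have the edges as their nonempty teams, and rank them above $\emptyset$.

Since edges intersect, in any matching one of the two rosters contains no edge. In a stable matching, no edge is available to that firm. So every edge contains a worker who is employed by the other firm and prefers it. These workers form a monochromatic set meeting all edges, and there are $\Omega(k^2/\log^2k)$ of them.

Finally, take $N/2$ disjoint copies of this market, with each worker ranking the firms of other copies last. The argument applies to each copy. ∎

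## F. Proof of Theorem 5.5

Step 3 of OBM is feasible in every round, since $Q\ge Q^*(k,K)$. Fix a firm $i$. Theorem 2 and Lemmas 10 and 11 of Abbasi-Yadkori et al. (2011) give two facts:

- With probability at least $1-\eta$, we have $\|\widehat\theta_{i,t}-\theta_i\|_{V_{i,t}}\le\beta$ for all $t\le T$.
- Always, $\sum_{t\le T}\|\phi_i(S_{i,t})\|_{V_{i,t}^{-1}}^2\le2d\log(1+T/d)$.

On the first event, the optimistic score of each team $S$ lies between $\mu_i(S)$ and $\mu_i(S)+2\beta\|\phi_i(S)\|_{V_{i,t}^{-1}}$. By stability, $S_{i,t}$ has the highest optimistic score among the teams in $D_i(u_t)$. Hence
$$\gamma_{i,t}\le2\beta\|\phi_i(S_{i,t})\|_{V_{i,t}^{-1}},\qquad\text{so}\qquad\sum_t\gamma_{i,t}^2\le L.$$
The bound on $R_i(T)$ follows by Cauchy–Schwarz. The bound on the number of rounds with $\gamma_{i,t}\ge\Delta$ is immediate.

For the converse, take a market with no stable matching within quota $Q$. Give each nonempty team of a firm its own feature coordinate, and choose scores that represent the strict rankings. Let $\Delta_0>0$ be the smallest difference between two scores of the same firm. In every round some firm blocks, so $\sum_i\gamma_{i,t}\ge\Delta_0$. Thus $\sum_iR_i(T)\ge\Delta_0T$. ∎
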